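# When Measured Confounders Act as Unmeasured: Exact Limits of Causal Inference in High-Dimensional Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average treatment effect when the sample size $n$ is proportional to the number $p$ of standard Gaussian covariates. The treatment and a bounded outcome depend on the covariates through $k$ unknown linear indices, with $k$ fixed. Their conditional density is unknown, smooth, and bounded above and below. No sparsity is assumed. An explicit variational problem over $k\times k$ matrices determines a *learnable subspace* of the indices. For each model and all but at most $k$ values of $\lim n/p$, we prove two statements. First, a single estimator consistently recovers the effect adjusted for the learnable indices. Second, when the index directions are uniformly random, the data are mutually contiguous with data from the model in which all other indices are averaged out. Those indices therefore act as unmeasured confounders, although every covariate is recorded. The results are information-theoretic: we give neither a rate nor an efficient algorithm.

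## Outline

- *Problem:* causal inference with unknown nonlinear nuisance functions when $p\asymp n$ (Sections 1–2).
- *Result:* an exact description of what can be estimated, with three upshots (Section 3).
- *Proofs:* the tools, followed by the full argument (Sections 4–8).
- *Open directions* (Section 9).

## 1. Treatment effects from observational data

**The problem.** We observe i.i.d. triples $(Y_i,A_i,X_i)$, $i\le n$, consisting of an outcome, a binary treatment and $p$ covariates. The target is the average treatment effect (ATE) $\tau=\mathbb E[Y(1)-Y(0)]$.

**Identification.** Assume unconfoundedness given $X$, consistency and positivity. Write $\pi(X)=\mathbb P(A=1\mid X)$ and $\mu_a(X)=\mathbb E[Y\mid A=a,X]$. Then $\tau=\mathbb E[\mu_1(X)-\mu_0(X)]$.

**What is known in high dimensions.** Double machine learning allows flexible nuisance functions, provided that they are estimated consistently (Chernozhukov et al. '18). When $p/n\to\kappa>0$ and the signals are dense, consistent nuisance estimation is impossible. Jiang, Mukherjee, Sen and Sur ('25) nevertheless proved a central limit theorem for the cross-fit augmented inverse probability weighting estimator, with a linear outcome model and a logistic propensity score. Other work in this regime also relies on linear or generalized linear structure (Yadlowsky '22; Celentano and Wainwright '23; Chen, Liu, Mukherjee '24; see the survey of Maleki et al. '26).

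**The issue.** Sur ('22) asked whether this theory has an analogue for machine learning nuisance estimators. Such estimators are used because the nuisance functions have unknown form. In that case it is unclear whether $\tau$ can be estimated at all. Robins and Ritov ('97) showed that unrestricted nuisance functions make uniformly consistent estimation impossible, but their construction uses very rough functions.

> For smooth nuisance functions of a few unknown features, and a given ratio $p/n$, exactly how much confounding can be removed?

**The hurdles.** There are two.

- A learned feature never becomes exact when $p\asymp n$. Adjusting for it leaves bias, which must be corrected without knowing the link functions.
- An impossibility result has to exclude every test, which is stronger than excluding recovery of a feature. Sharp results of this kind are known when the alternative is pure noise (El Alaoui, Krzakala, Jordan '20). Here the alternative contains other, partly learned signals, so its likelihood is itself a high-dimensional integral.

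## 2. The formal setting

Write $O=(A,Y)\in\{0,1\}\times\mathcal Y$, with $\mathcal Y\subset\mathbb R$ compact. Fix a reference probability measure $\nu$ of full support on this space. Both discrete and continuous outcomes are allowed.

- **Scaling.** $n,p\to\infty$ and $n/p\to\alpha=1/\kappa\in(0,\infty)$.
- **Covariates.** $X\sim N(0,I_p)$.
- **Indices.** $Z=B^\top X\in\mathbb R^k$, where $B$ is an unknown $p\times k$ matrix with orthonormal columns.
- **Kernel.** Given $X$, the pair $O$ has $\nu$-density $K(\cdot\mid Z)$, where $K\in\mathcal K$ is unknown.

The class $\mathcal K=\mathcal K(k,L)$ consists of the kernels with $1/L\le K\le L$ such that $\nabla_zK$ and $\nabla_z^2K$ are bounded by $L$, $\nabla_z^2K$ is $L$-Lipschitz in $z$, and $K$ is $L$-Lipschitz in $y$. It is compact under locally uniform convergence. It contains every neural network model with first-layer width at most $k$ that obeys these bounds.

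The ATE is a continuous function $\tau(K)$, invariant under orthogonal transformations of $z$. Let $P_{K,B}$ be the law of the sample, and $P_K$ its average over uniformly distributed $B$. For a subspace $V\subset\mathbb R^k$ with projection $\Pi_V$, put
$$K_V(o\mid z)=\mathbb E[K(o\mid Z)\mid \Pi_VZ=\Pi_Vz]\in\mathcal K .$$
Thus $\tau(K_V)$ is the contrast obtained by adjusting perfectly for $\Pi_VZ$ and for nothing else.

**The learnable subspace.** For $0\preceq Q\preceq I_k$, write $\Delta=I-Q$ and generate
$$W\sim N(0,Q),\qquad Z=W+\Delta^{1/2}\xi,\qquad O\sim K(\cdot\mid Z),\tag{1}$$
where $\xi$ is an independent standard Gaussian. The density of $O$ given $W=w$ is $K^Q(o\mid w)=\mathbb E K(o\mid w+\Delta^{1/2}\xi)$. Define
$$\Psi(Q)=\mathbb E\log K^Q(O\mid W),\qquad S(Q)=\tfrac12\{\operatorname{tr}Q+\log\det(I-Q)\},\qquad \Phi_\alpha=\alpha\Psi+S .$$

**Proposition 1.** *For every $K\in\mathcal K$ and $\alpha>0$, the function $\Phi_\alpha$ has a largest maximizer $Q(\alpha)$ in the positive semidefinite order. This matrix is nondecreasing in $\alpha$. It is the only maximizer for all but countably many $\alpha$.*

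We call $V(\alpha)=\operatorname{range}Q(\alpha)$ the **learnable subspace**. Lemmas 3 and 5 explain the name: after a vanishing amount of side information, $Q(\alpha)$ is the limiting overlap between $B$ and its posterior mean. We call $\alpha$ **regular** for $K$ if $V(\cdot)$ is constant near $\alpha$. Since $V(\cdot)$ is nondecreasing, at most $k$ values are not regular.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\gamma$ for standard Gaussian measure, and $C$ for constants independent of $p$. A sequence $P_n$ is *contiguous* to $P_n'$ if $P_n'(E_n)\to0$ implies $P_n(E_n)\to0$.

## 3. The main theorem

**Theorem.** *Work in the setting of Section 2, and write $V=V(\alpha)$.*

*(i) There is an estimator $\hat\tau$, which may depend on $k,L,\nu$ but not on $K$ or $B$, such that for every $K\in\mathcal K$ for which $\alpha$ is regular and every $\varepsilon>0$,*
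$$\sup_B P_{K,B}\big(|\hat\tau-\tau(K_V)|>\varepsilon\big)\to0 .$$
*The same holds with any continuous, orthogonally invariant functional on $\mathcal K$ in place of $\tau$.*

*(ii) If $\alpha$ is regular for $K$, then $P_K$ and $P_{K_V}$ are mutually contiguous.*

### Upshot 1: A complete criterion

Consistency below means convergence in probability, uniformly in $B$.

**Corollary.** *Assume that $\alpha$ is regular for every kernel mentioned.*

*(a) Let $K,K'$ have learnable subspaces $V,V'$. If $K_V$ and $K'_{V'}$ agree up to an orthogonal transformation of $z$, then $P_K$ and $P_{K'}$ are mutually contiguous. Otherwise some test separates them with vanishing error.*

*(b) Let $\mathcal C\subset\mathcal K$ contain $K_V$ whenever it contains $K$. An estimator of the ATE that is consistent at every $K\in\mathcal C$ exists if and only if $\tau(K)=\tau(K_V)$ for every $K\in\mathcal C$.*

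*Proof.* The first claim in (a) follows from (ii). For the second, apply (i) to the $L^2(\nu\otimes\gamma)$ distance from the orbit of $K_V$. In (b), sufficiency is (i). For necessity, a consistent estimator converges to $\tau(K_V)$ under $P_{K_V}$, and by (ii) it has the same limit under $P_K$. ∎

### Upshot 2: The bias that remains

Let $\pi_V=\mathbb E[\pi\mid\Pi_VZ]$. The outcome regression for the treated under $K_V$ is $\mathbb E[\pi\mu_1\mid \Pi_VZ]/\pi_V$, and similarly for the controls. Hence
$$\tau(K_V)-\tau(K)=\mathbb E\left[\frac{\operatorname{Cov}(\pi,\mu_1\mid \Pi_VZ)}{\pi_V}+\frac{\operatorname{Cov}(\pi,\mu_0\mid \Pi_VZ)}{1-\pi_V}\right].$$
This is the usual bias from omitting the confounders $\Pi_{V^\perp}Z$. At regular $\alpha$, every estimator that is consistent at $K_V$ has exactly this asymptotic bias under $P_K$.

The formula gives a form of double robustness. The bias vanishes if the propensity score, or else both outcome regressions, depend only on learnable indices.

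By Lemma 6(c), $V$ always contains $\mathbb E[Z\mid O]$, and hence $\mathbb E[AZ]$. Suppose that $\pi$ is a nonconstant monotone function of one index. Then that index is learnable, and $\hat\tau$ is consistent at every regular ratio, however large $p/n$ is.

### Upshot 3: Phase transitions

Let $k=1$. Given $Z$, let $A$ and $Y$ be independent Bernoulli$(f(Z))$ variables, where $f$ is even, nonconstant and such that $K\in\mathcal K$. The true effect is zero. Put
$$\kappa_c=\sup_{0<q<1}\frac{\Psi(q)-\Psi(0)}{-S(q)} .$$
This number is positive. It is finite because $-S(q)\ge q^2/4$, while evenness and Lemma 2 give $\Psi(q)-\Psi(0)=O(q^2)$.

- If $\kappa<\kappa_c$, then $V=\mathbb R$ and $\hat\tau\to0$.
- If $\kappa>\kappa_c$, then $V=\{0\}$. The data are mutually contiguous with a *randomized experiment* whose effect is $\operatorname{Var}f/\{\mathbb Ef(1-\mathbb Ef)\}>0$.

Intermediate subspaces also occur. Let $k=2$, let $K$ be even in $z_2$, and suppose $\mathbb E[Z_1\mid O]\not\equiv0$. By symmetry, $Q(\alpha)=\operatorname{diag}(q_1,q_2)$. Lemmas 2 and 6 give $q_1>0$ and $q_2\le C\alpha q_2$. So for large $\kappa$ exactly one index is learnable.

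## 4. The tools

- **A variational formula for the information.** Formulas like Proposition 4 are due to Barbier, Krzakala, Macris, Miolane and Zdeborová ('19) for one index. Aubin et al. ('18) treat several indices under an additional technical assumption. We prove the version needed here by adapting the Hamilton–Jacobi method (Bardi and Evans '84; Mourrat '21; Chen, Mourrat, Xia '22). Troiani et al. ('25) study the subspaces that are learnable by first-order algorithms.
- **Leave-one-out.** We use the cavity method (Talagrand '11) to find the joint law of true and fitted indices.
- **A second moment restricted to small overlaps.** Truncated second moments are familiar when the null is pure noise (Banks et al. '18; Bandeira et al. '22). The main new step, in Section 7, makes such a bound sharp when the null contains a partly learned signal.
- **Reverse hypercontractivity.** An inequality of Mossel, Oleszkiewicz and Sen ('13) turns one-sided contiguity into mutual contiguity.

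We start with the calculus of model (1). Put $\psi=\nabla K/K$ and $H=\nabla^2K/K$, evaluated at $(O,Z)$. Define
$$\bar\psi=\nabla_w\log K^Q(O\mid W)=\mathbb E[\psi\mid O,W],\qquad J(Q)=\mathbb E\,\bar\psi\bar\psi^\top,$$
$$G=\nabla_w^2\log K^Q(O\mid W)=\mathbb E[H\mid O,W]-\bar\psi\bar\psi^\top .$$
All of these are uniformly bounded. Also $\mathbb EH=0$, so $\mathbb EG=-J(Q)$.

**Lemma 2.** *On $\{0\preceq Q\prec I\}$, the derivatives in a feasible symmetric direction $P$ are*
$$D\Psi(Q)[P]=\tfrac12\operatorname{tr}(PJ(Q)),\qquad DJ(Q)[P]=\mathbb E[GPG].$$
*On $\{0\preceq Q\preceq I\}$, the function $\Psi$ is Lipschitz and nondecreasing. For every nondecreasing path $(Q_s)_{s\in[0,1]}$ in this set,*
$$\int_0^1\Psi(Q_s)\,ds\ge\Psi\Big(\int_0^1Q_s\,ds\Big).\tag{2}$$

*Proof.* Let $f=K^{Q+sP}(o\mid w)$ and $\mathcal A=\partial_s+\frac12\operatorname{tr}(P\nabla^2)$. For $W_s\sim N(0,Q+sP)$ we have $\frac{d}{ds}\mathbb E\varphi_s(W_s)=\mathbb E\mathcal A\varphi_s(W_s)$.

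Since $\mathcal Af=0$, we have $\mathcal A(f\varphi)=f\mathcal A'\varphi$, where $\mathcal A'=\mathcal A+\bar\psi^\top P\nabla$. Direct differentiation gives
$$\mathcal A'\log f=\tfrac12\bar\psi^\top P\bar\psi,\qquad \mathcal A'\bar\psi=0,\qquad \mathcal A'(\bar\psi\bar\psi^\top)=GPG .$$
Integrating over $o$ and $W$ proves both formulas. Monotonicity and the Lipschitz bound follow, and extend to the closed set by continuity.

For $P\succeq0$ we have $\operatorname{tr}(GPGP)=|P^{1/2}GP^{1/2}|^2\ge0$. Hence $\Psi$ is convex on every segment with ordered endpoints. In a chain $Q_1\preceq\dots\preceq Q_N$, the average of the first $N-1$ terms is $\preceq Q_N$. Induction gives Jensen's inequality for finite chains, and Riemann sums give (2). ∎

## 5. What the posterior learns

In this section $B$ is uniform. The data may come from kernels $K_p\to K$ in $\mathcal K$, while $\Psi$ always refers to $K$.

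For $T\succeq0$, add the side observation $\Gamma=\sqrt p\,BT^{1/2}+\Xi$, where $\Xi$ has independent standard Gaussian entries. Let $\mathcal D$ consist of $\Gamma$ and the $n$ observations. Take as reference the law under which $\Gamma$ and the $X_i$ are standard Gaussian and $O_i\sim\nu$, all independently. The likelihood and its average are
$$\ell_b=\exp\{\sqrt p\operatorname{tr}(T^{1/2}b^\top\Gamma)-\tfrac p2\operatorname{tr}T\}\prod_{i\le n}K_p(O_i\mid b^\top X_i),\qquad \bar\ell=\int\ell_b\,db .$$
Write $\langle\cdot\rangle$ for the posterior average over $b$, and $m=\langle b\rangle$. Set
$$F_p(n,T)=\tfrac1p\mathbb E\log\bar\ell,\qquad Q_p(n,T)=\mathbb E\,m^\top m,\qquad h_p(n,T)=p\{F_p(n+1,T)-F_p(n,T)\}.$$
The quantity $h_p$ is minus the conditional entropy of a new $O$ given its $X$ and $\mathcal D$. In particular $|h_p|\le\log L$.

Independent side observations with matrices $T$ and $T'$ are equivalent to one with matrix $T+T'$. Hence $Q_p$ and $h_p$ are nondecreasing in both arguments.

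We use the I-MMSE identity (Guo, Shamai, Verdú '05): for a bounded random vector $x$, the derivative in $s$ of $I(x;\sqrt s\,x+\xi)$ is half the minimum mean squared error. It gives
$$F_p(n,T+P)-F_p(n,T)=\tfrac12\int_0^1\operatorname{tr}\{PQ_p(n,T+sP)\}\,ds\qquad(P\succeq0).\tag{3}$$

### 5.1 Stable sequences

Consider a sequence $(n,T)$ indexed by $p$, with $n=O(p)$ and $T$ bounded. Call it **stable with limit $Q$** if
$$Q_p(n,T)\to Q\qquad\text{and}\qquad\lim_{\varepsilon\downarrow0}\limsup_p\operatorname{tr}Q_p(n,T+\varepsilon I)=\operatorname{tr}Q .$$

**Lemma 3.** *Along a stable sequence the following hold.*

*(a) If a random element $\omega$ satisfies $I(B;\omega\mid\mathcal D)=o(p)$, then $\mathbb E|\mathbb E[B\mid\mathcal D,\omega]-m|^2\to0$.*

*(b) If $B'$ is a posterior draw, then $m^\top m$, $B^\top m$ and $B^\top B'$ converge to $Q$ in probability.*

*(c) If $X,\tilde X$ are fresh independent covariate vectors and $\varphi$ is bounded and continuous, then in $L^2$,*
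$$\langle\varphi(b^\top X,b^\top\tilde X)\rangle-\iint\varphi(m^\top X+\Delta^{1/2}\xi,\;m^\top\tilde X+\Delta^{1/2}\tilde\xi)\,\gamma(d\xi)\gamma(d\tilde\xi)\to0 .$$
*In particular $h_p(n,T)\to\Psi(Q)$.*

*Proof.* (a) Let $\Gamma'$ be a further side observation with matrix $\varepsilon I$. The chain rule gives
$$I(B;\Gamma'\mid\mathcal D,\omega)\ge I(B;\Gamma'\mid\mathcal D)-o(p).$$
Put $m_\omega=\mathbb E[B\mid\mathcal D,\omega]$. By I-MMSE, the left side is at most $\frac{p\varepsilon}2(k-\mathbb E|m_\omega|^2)$. The information on the right is at least $\frac{p\varepsilon}2\{k-\operatorname{tr}Q_p(n,T+\varepsilon I)\}$. Therefore
$$\mathbb E|m_\omega-m|^2\le\operatorname{tr}Q_p(n,T+\varepsilon I)-\operatorname{tr}Q_p(n,T)+o(1).$$
Let $p\to\infty$ and then $\varepsilon\downarrow0$.

(b) Fix a unit vector $a\in\mathbb R^k$, and let $w$ be a column of $m$ or of $B'$. The element $\omega=(w,\operatorname{sign}\{w^\top(B-m)a\})$ has $I(B;\omega\mid\mathcal D)\le\log3$. So (a) gives $\mathbb E|w^\top(B-m)a|\to0$. Since $B$ and $B'$ are exchangeable given $\mathcal D$, the three matrices differ by $o_P(1)$.

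It remains to show that $|ma|^2$ concentrates. By rotation invariance, the law of $\log\bar\ell$ given $B$ does not depend on $B$. Changing one observation changes $\log\bar\ell$ by at most $2\log L$. Its gradient in $\Xi$ has norm $O(\sqrt p)$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}\log\bar\ell=O(p)$.

Let $U$ be the change in $\log\bar\ell$ caused by a further side observation with matrix $\varepsilon aa^\top$. Then $\operatorname{Var}U=O(p)$. The conditional form of (3), with Jensen's inequality, gives $\mathbb E[U\mid\mathcal D]\ge\frac{p\varepsilon}2|ma|^2$. Also $\mathbb EU\le\frac{p\varepsilon}2a^\top Q_p(n,T+\varepsilon I)a$. By stability, $(|ma|^2-a^\top Qa)_+\to0$ in probability. Since $|ma|^2$ is bounded and its mean tends to $a^\top Qa$, the claim follows.

(c) Expand the squared difference using two posterior draws $b,b'$, and integrate over $X,\tilde X$. The result is a bounded continuous function of the Gram matrix of $(b,b',m)$. It vanishes at the limit given by (b).

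Finally, $h_p=\mathbb E\int f\log f\,d\nu$ with $f=\langle K_p(o\mid b^\top X)\rangle$. Replacing $K_p$ by $K$ costs $o(1)$, because $b^\top X$ is standard Gaussian. Thus $f-K^Q(o\mid m^\top X)\to0$, and $h_p\to\Psi(Q)$. ∎

### 5.2 The variational formula

**Proposition 4.** *If $n/p\to\alpha\ge0$ and $T\succeq0$, then*
$$F_p(n,T)\to F^*(\alpha,T):=\max_{0\preceq Q\prec I}\{\Phi_\alpha(Q)+\tfrac12\operatorname{tr}(TQ)\}.$$

*Proof.* Regard $F_p$ as a function of $x=(n/p,T)$, interpolated linearly in its first argument. These functions are uniformly Lipschitz and vanish at the origin. Let $F$ be any locally uniform subsequential limit. We show that $F=F^*$.

*Step 1: no observations.* Let $n=0$. Reflection in the column space of $\Gamma$ preserves the posterior. So $m$ is the conditional mean of
$$\Gamma(\Gamma^\top\Gamma)^{-1}\Gamma^\top B=p^{-1/2}\Gamma(I+T)^{-1}T^{1/2}+o_{L^2}(1).$$
Thus $Q_p(0,T)\to T(I+T)^{-1}$. By (3) and elementary optimization,
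$$F(0,T)=\tfrac12\{\operatorname{tr}T-\log\det(I+T)\}=F^*(0,T),\qquad \min_{T\succeq0}\{F(0,T)-\tfrac12\operatorname{tr}(TQ)\}=S(Q).\tag{4}$$

*Step 2: an equation for $F$.* Let $e=(1,I)$. The gradient $g_p=(h_p,Q_p/2)$ is nondecreasing in $x$, so $F$ is convex in the direction $e$. Call an interior point *good* if $F$ is differentiable there in the direction $e$. Each line in that direction has only countably many interior points that are not good.

At a good point $x$, comparison with difference quotients gives
$$\lim_{s\downarrow0}\limsup_p\ \{g_p(x+se)-g_p(x-se)\}\cdot e=0 .$$
For $y$ near $x$, the value $g_p(y)$ lies between $g_p(x-se)$ and $g_p(x+se)$. So the oscillation of $g_p$ near $x$ vanishes in the same double limit.

It follows that $F$ is differentiable at $x$, that $g_p(x)\to\nabla F(x)$, and that the corresponding sequence is stable. Lemma 3(c) gives
$$\partial_\alpha F=\Psi(2\nabla_TF)\quad\text{at every good point.}\tag{5}$$

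*Step 3: $F\ge F^*$.* Let $\bar F(x)=\int_0^1F(x+\varepsilon se)\,ds$. By (5) and (2), $\partial_\alpha\bar F\ge\Psi(2\nabla_T\bar F)$ everywhere, with one-sided derivatives on the boundary.

Fix $0\preceq Q\prec I$ and $\delta>0$. Minimize
$$\bar F(a,T)-\tfrac12\operatorname{tr}(TQ)-a\{\Psi(Q)-\delta\}$$
over $a\in[0,\alpha]$ and $T\succeq0$. The minimum is attained, by (4) and the Lipschitz bound.

At a minimizer, $2\nabla_T\bar F\succeq Q$, and hence $\partial_\alpha\bar F\ge\Psi(Q)$. If $a>0$, decreasing $a$ would lower the objective. So $a=0$, and by (4) the minimum is at least $S(Q)-C\varepsilon$. Letting $\varepsilon,\delta\downarrow0$ proves $F\ge F^*$.

*Step 4: $F\le F^*$.* The formula for $F^*$ defines a convex Lipschitz function of all real $\alpha$ and symmetric $T$. Let $(h,Q/2)$ be a subgradient at a point with $\alpha>0$. Then $Q$ is a convex combination of maximizers, so $0\preceq Q\prec I$. For every $T'$,
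$$F^*(0,T')\ge F^*(\alpha,T)-\alpha h+\tfrac12\operatorname{tr}\{Q(T'-T)\}\ge\alpha\{\Psi(Q)-h\}+S(Q)+\tfrac12\operatorname{tr}(QT').$$
By (4), $h\ge\Psi(Q)$.

The Moreau envelope $F^*_\varepsilon(x)=\min_y\{F^*(y)+|x-y|^2/(2\varepsilon)\}$ is $C^1$ and lies within $C\varepsilon$ of $F^*$. Its gradient at $x$ is a subgradient of $F^*$ at a point within $C\varepsilon$ of $x$. Hence $\partial_\alpha F_\varepsilon^*\ge\Psi(2\nabla_TF_\varepsilon^*)$ when $\alpha>C\varepsilon$.

Fix $\alpha_1>0$. Maximize
$$F-F^*_\varepsilon-\frac{\delta}{\alpha_1-\alpha}-\delta^2(\operatorname{tr}T-\log\det T)$$
over $0\le\alpha<\alpha_1$ and $T\succ0$. The maximum is attained, since $F-F_\varepsilon^*$ is bounded there by (4).

Suppose that a maximizer has $\alpha>C\varepsilon$. There $F$ is touched from above by a $C^1$ function. Since $F$ is convex in the direction $e$, the point is good. With $Q=2\nabla_TF$ and $Q'=2\nabla_TF_\varepsilon^*$, the first-order conditions and (5) give
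$$Q\preceq Q'+2\delta^2I,\qquad \Psi(Q)\ge\Psi(Q')+\delta/\alpha_1^2 .$$
Divide the first inequality by $1+2\delta^2$. Since $\Psi$ is nondecreasing and Lipschitz, we get $\Psi(Q)\le\Psi(Q')+C\delta^2$. This is a contradiction for small $\delta$.

So the maximizer has $\alpha\le C\varepsilon$, and the maximum is at most a constant times $\varepsilon$. Let $\varepsilon,\delta\downarrow0$, and extend to singular $T$ by continuity. ∎

### 5.3 The largest maximizer

*Proof of Proposition 1.* At a good point $(\alpha+s,sI)$, the maximizer defining $F^*$ is unique. It equals $Q^s:=2\nabla_TF^*=\lim_pQ_p$. As $s\downarrow0$ through good points, $Q^s$ decreases to a maximizer $Q(\alpha)$ of $\Phi_\alpha$. Monotonicity in $\alpha$ is inherited from $Q_p$.

Let $Q'$ be any maximizer of $\Phi_\alpha$, and let $0\preceq P\preceq I$. By (3),
$$\tfrac s2\operatorname{tr}(PQ')\le F^*(\alpha,sP)-F^*(\alpha,0)\le\tfrac s2\operatorname{tr}(PQ^s).$$
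Hence $Q'\preceq Q(\alpha)$.

The convex function $F^*(\cdot,0)$ is differentiable outside a countable set. Where it is differentiable, all maximizers have the same value of $\Psi$, and hence of $S$. Since $S$ is strictly decreasing in the semidefinite order, they all equal $Q(\alpha)$. ∎

**Lemma 5.** *Let $n/p\to\alpha>0$ and $V=V(\alpha)$. There is $\theta_p\to0$ such that $(n-j,\theta_p\Pi_V)$ is stable with limit $Q(\alpha)$ for $j=0,1,2$.*

*Proof.* For fixed $\theta>0$, equation (3) gives
$$\liminf_p\operatorname{tr}Q_p(n-2,\theta\Pi_V)\ge\tfrac2\theta\{F^*(\alpha,\theta\Pi_V)-F^*(\alpha,0)\}\ge\operatorname{tr}Q(\alpha).$$
The same lower bound holds along some $\theta_p\to0$, and then also for $n-1$ and $n$.

For $0\le\varepsilon<s$ with $(\alpha+s,sI)$ good, every limit point of $Q_p(n-j,\theta_p\Pi_V+\varepsilon I)$ is $\preceq Q^s$. Let $s\downarrow0$. ∎

## 6. The unlearned directions are strictly stable

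Let $Q=Q(\alpha)$. Choose coordinates in which $V=\mathbb R^d\times\{0\}$, and write $Z=(z,g)$ with $z\in\mathbb R^d$. Matrix blocks are labelled 1 for $V$ and 2 for $V^\perp$.

**Lemma 6.**

*(a) $\alpha J(Q)=\Delta^{-1}-I$.*

*(b) $\alpha\,\mathbb E\operatorname{tr}(GPGP)\le\operatorname{tr}(\Delta^{-1}P\Delta^{-1}P)$ for every $P\succeq0$.*

*(c) $\int gK(o\mid z,g)\,\gamma(dg)=0$ for all $o,z$. Moreover $G_{12}=0$ and $G_{22}=\mathbb E[gg^\top-I\mid O,W]$.*

*(d) If $\alpha$ is regular, there is $\lambda\in(0,1)$ such that for all $R\in\mathbb R^{(k-d)\times k}$,*
$$\alpha\,\mathbb E\operatorname{tr}(G_{22}RGR^\top)\le\lambda\operatorname{tr}(R\Delta^{-1}R^\top).$$

*Proof.* (a) Let $N=2\nabla\Phi_\alpha(Q)=\alpha J+I-\Delta^{-1}$. All directions $P\succeq0$ are feasible, and so is $-Q$. Hence $N\preceq0$ and $\operatorname{tr}(NQ)=0$, so only the block $N_{22}$ can be nonzero. But $N_{22}=\alpha J_{22}\succeq0$. Thus $N=0$.

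(b) By (a) and Lemma 2, this is the second-order condition for a maximum in the direction $P$.

(c) By (a), $J_{22}=0$. So the gradient of $K^Q(o\mid\cdot)$ along $V^\perp$ vanishes on $V$. That gradient is a Gaussian convolution of the bounded continuous function $z\mapsto\int gK(o\mid z,g)\gamma(dg)$. Gaussian convolution is injective, so this function is zero. Differentiating along $V$ gives $G_{12}=0$. Gaussian integration by parts gives the formula for $G_{22}$.

(d) Choose $\alpha'>\alpha$ with $V(\alpha')=V$, and let $W',G'$ correspond to $Q(\alpha')\succeq Q$. Realize $W'$ as $W$ plus an independent Gaussian increment. By (c), $G_{22}=\mathbb E[G'_{22}\mid O,W]$. Jensen's inequality and (b) at $\alpha'$ give
$$\alpha\,\mathbb E\operatorname{tr}(G_{22}PG_{22}P)\le(\alpha/\alpha')|P|^2\qquad(P\succeq0).$$

Put $\tilde G=\Delta^{1/2}G\Delta^{1/2}$ and $\tilde R=R\Delta^{-1/2}$. Part (b) says that $\alpha\,\mathbb E\operatorname{tr}(\tilde GP\tilde GP)\le|P|^2$ for $P\succeq0$. Use the singular value decomposition to write $\tilde R=ab^\top$ with matrices satisfying $|aa^\top|=|bb^\top|=|\tilde R|$. Then
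$$\operatorname{tr}(G_{22}RGR^\top)=\operatorname{tr}\{(a^\top G_{22}a)(b^\top\tilde Gb)\}.$$
Apply Cauchy–Schwarz and the two bounds, with $P=aa^\top$ and $P=bb^\top$. This proves (d) with $\lambda=(\alpha/\alpha')^{1/2}$. ∎

## 7. Proof of part (ii): the unlearned directions cannot be detected

Assume $d<k$, since otherwise $K_V=K$. Write $B=(v,u)$, where $v$ has $d$ columns.

### 7.1 $P_K$ is contiguous to $P_{K_V}$

Give both models the side observation with $T=\theta_p\Pi_V$ from Lemma 5. It depends on $B$ only through $v$. Let $\ell_B$ and $\ell^0_v$ be the likelihoods under $K$ and $K_V$, with averages $\bar\ell$ and $\bar\ell^0$. It suffices to show that $\bar\ell/\bar\ell^0$ is bounded in probability under $K$.

Let $B'$ be a posterior draw under $K$. Define
$$R=u^\top B',\qquad z_i=v^\top X_i,\qquad g_i=u^\top X_i,\qquad X_i^\perp=X_i-ug_i .$$
By Lemma 3(b), $R\to0$ in probability.

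Let $\mathcal G$ be generated by $B$, $\Gamma$ and all pairs $(O_i,X_i^\perp)$. Given $\mathcal G$, the $g_i$ are independent, with $\gamma$-densities
$$r_i(g)=K(O_i\mid z_i,g)/K_V(O_i\mid z_i)\le L^2 .$$
They have mean zero by Lemma 6(c). Write $\Sigma_i$ for their conditional second moment matrices.

**Step 1: a lower bound on the denominator.** Let $\bar\ell^0_u$ be the average of $\ell^0_{\tilde v}$ over frames $\tilde v$ orthogonal to $u$. It does not involve the $g_i$. Let $\mathbf X$ be the design matrix, and choose $C_0$ so that
$$E_1=\{\|\mathbf X\|_{\rm op}+|\Gamma|\le C_0\sqrt p\}$$
has probability tending to one. We claim that
$$\bar\ell^0\ge e^{-C}\,\bar\ell^0_u\quad\text{on }E_1.\tag{6}$$

A uniform frame can be written as $\hat v=\tilde v(I-s^\top s)^{1/2}+us$. Here $\tilde v$ is uniform in $u^\perp$, and $s$ is independent of it, has a symmetric law, and satisfies $\mathbb E|s|^2\le k^2/p$.

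The first two derivatives of $\log K_V$ are bounded. Taylor expansion shows that $\log\ell^0_{\hat v}-\log\ell^0_{\tilde v}$ is at least a linear function of $s$ minus
$$C|s|^2\big(n+\|\mathbf X\|_{\rm op}^2+\sqrt p\,|\Gamma|\big).$$
Jensen's inequality in $s$, followed by averaging over $\tilde v$, proves (6).

**Step 2: the posterior mean hardly depends on the $g_i$.** In this step we use $n-1$ observations. Form $\mathcal D^\circ$ by redrawing all $g_i$ from their conditional law given $\mathcal G$. Then $(B,\mathcal D^\circ)$ and $(B,\mathcal D)$ have the same law.

Let $\rho,\rho^\circ$ be the two posteriors and $m,m^\circ$ their means, and draw $b^\circ\sim\rho^\circ$. The two log normalizing constants have equal expectations. Therefore
$$\mathbb E\,\mathrm{KL}(\rho^\circ\|\rho)\le C\,\mathbb E\Big[|u^\top b^\circ|\sum_i|g_i^\circ-g_i|\Big]=o(p),$$
by Cauchy–Schwarz and Lemma 3(b).

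The variational formula for mutual information gives $I(B;b^\circ\mid\mathcal D)\le\mathbb E\,\mathrm{KL}(\rho^\circ\|\rho)$. So Lemma 3(a) applies with $\omega=b^\circ$, and
$$\mathbb E\operatorname{tr}(m^\top m^\circ)=\mathbb E\operatorname{tr}(m^\top b^\circ)=\mathbb E\operatorname{tr}(B^\top b^\circ)+o(1)=\operatorname{tr}Q+o(1).$$
Hence $\mathbb E|m-m^\circ|^2\to0$, which is equivalent to $\mathbb E|m-\mathbb E[m\mid\mathcal G]|^2\to0$.

Now return to $n$ observations. Let $m^{(i)}$ be the posterior mean without observation $i$. Define
$$W_i=\mathbb E[m^{(i)}\mid\mathcal G]^\top X_i^\perp,\qquad \eta_i=\nabla_w\log K^Q(O_i\mid W_i).$$
The vector $X_i$ is independent of $(u,m^{(i)},\mathbb E[m^{(i)}\mid\mathcal G])$, and $u^\top m^{(i)}\to0$. Thus
$$W_i-m^{(i)\top}X_i\to0\quad\text{in }L^2.\tag{7}$$
The $\eta_i$ are bounded and $\mathcal G$-measurable. By Chebyshev's inequality, the event
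$$E_2=\Big\{\Big|\sum_ig_i\eta_i^\top\Big|\le M\sqrt p\Big\}$$
has probability at least $1-C/M^2$.

**Step 3: a law of large numbers.** Let $Z_i=B^\top X_i$ and $Z_i'=B'^\top X_i$. In model (1), let $Z'$ be a conditionally independent copy of $Z$ given $(O,W)$. For bounded measurable $\varphi_1,\varphi_2$ that are continuous in their Euclidean arguments, we claim that
$$\frac1n\sum_i\varphi_1(O_i,Z_i,W_i)\,\varphi_2(O_i,Z_i')\to\mathbb E[\varphi_1(O,Z,W)\,\varphi_2(O,Z')]\quad\text{in }L^2.\tag{8}$$

Remove observations 1 and 2, and let $m_-$ be the resulting posterior mean. For $i=1,2$,
$$\mathbb E|m^{(i)}-m_-|^2=\operatorname{tr}\{Q_p(n-1,T)-Q_p(n-2,T)\}\to0 .$$
By (7) we may replace $W_i$ by $m_-^\top X_i$. Lemma 3(b) then shows that $(O_i,Z_i,W_i)$, $i=1,2$, converge to independent copies of $(O,Z,W)$.

The full posterior is the reduced posterior reweighted by $K(O_1\mid b^\top X_1)K(O_2\mid b^\top X_2)$. This weight is bounded above and below. Apply Lemma 3(c) to the numerator and the denominator for each fixed pair of values $(o_1,o_2)$, and then integrate over that pair.

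We find that $Z_1',Z_2'$ are asymptotically conditionally independent, with laws proportional to $K(O_i\mid\cdot)\,N(W_i,\Delta)$. So the mean of one summand in (8) tends to the stated limit, and the mean of the product of two distinct summands tends to its square. Exchangeability proves (8).

**Step 4: the exponent.** Let $\tilde Z_i=B'^\top X_i^\perp=Z_i'-R^\top g_i$. Define
$$\zeta_i=\log\frac{\int r_i(g)\,K(O_i\mid\tilde Z_i+R^\top g)\,e^{-g^\top R\eta_i}\,\gamma(dg)}{\int K(O_i\mid\tilde Z_i+R^\top g)\,\gamma(dg)} .$$
This is a function of $B'$ and the variables generating $\mathcal G$.

Write $\psi_i,H_i$ for $\psi,H$ at $(O_i,\tilde Z_i)$, and expand in $R$. The linear terms vanish because $r_i\gamma$ and $\gamma$ are centered. Uniformly in $i$,
$$2\zeta_i=\operatorname{tr}\{\Sigma_iR(H_i-\psi_i\eta_i^\top-\eta_i\psi_i^\top+\eta_i\eta_i^\top)R^\top\}-\operatorname{tr}(RH_iR^\top)+O(|R|^3).$$

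The functions $\psi,H$ are Lipschitz, and $n^{-1}\sum_i|R^\top g_i|\to0$. So (8) applies to each coefficient of the averaged quadratic form. In the limit $\eta_i$ becomes $\bar\psi$. Given $(O,W)$, the limit of $\Sigma_i$ has mean $I+G_{22}$ and is independent of $Z'$. The limiting form is therefore
$$\mathbb E\operatorname{tr}\{(I+G_{22})RGR^\top\}=\mathbb E\operatorname{tr}(G_{22}RGR^\top)-\operatorname{tr}(RJR^\top).$$
By Lemma 6(a) and (d), $\alpha$ times this form is at most
$$|R|^2-(1-\lambda)\operatorname{tr}(R\Delta^{-1}R^\top)\le\lambda|R|^2 .$$
Fix $\lambda'\in(\lambda,1)$. Since $R\to0$, the event
$$E_3=\Big\{\sum_i\zeta_i\le\tfrac12\lambda'p|R|^2\Big\}$$
has probability tending to one.

**Step 5: the second moment.** The triple $(B,B',\mathcal D)$ has density $\ell_B\ell_{B'}/\bar\ell$ with respect to independent uniform frames and the reference law. Let $E=E_1\cap E_2\cap E_3$. By (6) and the definition of $E_2$,
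$$\mathbb E\Big[\frac{\bar\ell}{\bar\ell^0}\mathbf 1_E\Big]=\int\frac{\ell_B\ell_{B'}}{\bar\ell^0}\mathbf 1_E\le C\int\frac{\ell_B\ell_{B'}}{\bar\ell^0_u}\exp\Big\{M\sqrt p\,|R|-\sum_ig_i^\top R\eta_i\Big\}\mathbf 1_{E_3}.$$

Fix $B,B'$ and integrate over the $g_i$ first. They do not enter $\bar\ell_u^0$, $\eta_i$ or $E_3$. Let $\tilde\ell$ be the integral of $\ell_{B'}$ over the $g_i$. Since $\ell_B=\ell_v^0\prod_ir_i(g_i)$, the right side is at most
$$C\int\frac{\ell^0_v}{\bar\ell^0_u}\,\tilde\ell\,\exp\{M\sqrt p\,|R|+\tfrac12\lambda'p|R|^2\}.$$
The ratio integrates to one over $v$ given $u$. After that, $\tilde\ell$ integrates to one over the remaining data.

What is left is an expectation over independent uniform $u$ and $B'$. Under that law, $R$ is a $(k-d)\times k$ corner of a Haar orthogonal matrix. Its density is $c_p\det(I-RR^\top)^{(p-2k+d-1)/2}$ on $\{RR^\top\prec I\}$, with $c_p=O(p^{k(k-d)/2})$ (Eaton '89). This is at most $Cp^{k(k-d)/2}e^{-p|R|^2/2}$.

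Since $\lambda'<1$, the expectation is bounded by a constant depending on $M$. As $\liminf\mathbb P(E)\ge1-C/M^2$, Markov's inequality shows that $\bar\ell/\bar\ell^0$ is bounded in probability. ∎

### 7.2 $P_{K_V}$ is contiguous to $P_K$

For small $\delta>0$, let $K^+=(K-\delta)/(1-\delta)\in\mathcal K(k,2L)$.

**Step 1: $K^+$ has the same learnable subspace.** Choose $\alpha''<\alpha<\alpha'$ inside an open interval on which $V(\cdot)=V$, so that the maximizers for $K$ at $\alpha''$ and $\alpha'$ are unique. As $\delta\to0$, the maximizers for $K^+$ at these two points converge to those for $K$.

Let $Q^+$ be the largest maximizer for $K^+$ at $\alpha'$, and put $N=Q^+-\Pi_VQ^+\Pi_V$. The gradient of the potential of $K^+$ vanishes at $Q^+$. At $\Pi_VQ^+\Pi_V$, only its $11$ block can be nonzero, because $K^+$ inherits the first identity in Lemma 6(c). Since $N_{11}=0$, the derivative in the direction $N$ vanishes at both points.

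Suppose that $N\ne0$ along a sequence $\delta\to0$. Apply Rolle's theorem, and let $N^*$ be a limit point of $N/|N|$. Then
$$\alpha'\,\mathbb E\operatorname{tr}(GN^*GN^*)=\operatorname{tr}(\Delta^{-1}N^*\Delta^{-1}N^*),$$
where $G,\Delta$ belong to $(K,\alpha')$. Both matrices are block diagonal. So this equality contradicts Lemma 6(d) with $R=(\sqrt2N^*_{21},N^*_{22})$.

For small $\delta$, the learnable subspace of $K^+$ at $\alpha'$ is therefore contained in $V$. At $\alpha''$ its dimension is at least $d$, by convergence of the maximizers. By monotonicity it equals $V$ throughout $[\alpha'',\alpha']$. Fix such a $\delta$. By Section 7.1, $P_{K^+}$ is contiguous to $P_{K^+_V}$.

**Step 2: adding noise.** We use the following form of reverse hypercontractivity (Mossel, Oleszkiewicz, Sen '13).

> Let $(x_i,y_i)_{i\le n}$ be i.i.d. pairs whose law dominates $c>0$ times the product of its marginals. If $\mathbb P(x\in E)\ge\varepsilon$ and $\mathbb P(y\in E')\ge\varepsilon$, then $\mathbb P(x\in E,\,y\in E')\ge c'(c,\varepsilon)>0$.

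The constant depends neither on $n$ nor on the size of the state space. The statement for finite spaces therefore extends to general ones by finite partitions.

Let $\mathcal N$ be the channel that replaces each observation, independently with probability $\delta$, by a draw from $\gamma\otimes\nu$. It maps $P_{K^+}$ to $P_K$, and $P_{K_V^+,B}$ to $P_{K_V,B}$.

Suppose that $P_{K_V}$ is not contiguous to $P_K$. Then along a subsequence there are $t_n\to0$ such that $E_n'=\{dP_K/dP_{K_V}\le t_n\}$ has $P_{K_V}$-probability bounded away from zero. Note that $P_K(E_n')\le t_n$.

Put $E_n=\{x:\mathcal N(x,E_n')\le\sqrt{t_n}\}$. By Markov's inequality, $P_{K^+}(E_n)\to1$. By Step 1, $P_{K^+_V}(E_n)$ is bounded away from zero.

Both events are invariant under rotations of the covariates, so their probabilities are unchanged if we fix $B$. Draw $x\sim P_{K_V^+,B}$ and $y\sim\mathcal N(x,\cdot)$. The coordinate pairs are i.i.d. and satisfy the domination condition with $c=\delta/L$. Hence $\mathbb P(x\in E_n,\,y\in E_n')$ is bounded away from zero. By the definition of $E_n$ it is at most $\sqrt{t_n}$. This contradiction completes the proof of part (ii). ∎

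## 8. Proof of part (i): the learned directions can be fully adjusted for

The estimator first builds a predictor of $O$ from $X$. This predictor is a blurred version of $K_V$. The equation in Lemma 6(a) determines the amount of blur from the predictor itself, so the blur can be removed. In this section $\|\cdot\|$ is the norm of $L^2(\nu\otimes\gamma)$.

**Step 1: a predictor that does not know $K$.** Fix a dense sequence $(K^{(j)})_{j\ge1}$ in $\mathcal K$. Give $K^{(j)}$ prior weight $2^{-j}$, and let $B$ be uniform. Let $\hat f_i(o\mid x)$ be the posterior predictive density after $i$ observations.

Write $Q_K(\cdot)$ for the largest maximizer associated with $K$. Define
$$D_i(K)=\min\big\{\|\hat f_i-K^Q(\cdot\mid m^\top\cdot)\|:\ m\in\mathbb R^{p\times k},\ m^\top m=Q=Q_K(i/p)\big\}.$$
Its law under $P_{K,B}$ does not depend on $B$. We claim that for each fixed $\delta\in(0,1)$,
$$\sup_{K\in\mathcal K}\ \frac1{\delta n}\sum_{(1-\delta)n\le i<n}\mathbb E_K D_i(K)\to0.\tag{9}$$

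By compactness it suffices to consider a sequence $K_p\to K$. Let $f_i$ be the predictive density when $K_p$ is known. For every $j$, the chain rule and convexity of relative entropy give
$$\sum_{i<n}\mathbb E\,\mathrm{KL}(f_i\|\hat f_i)\le j\log2+n\,\mathbb E\,\mathrm{KL}\big(K_p(\cdot\mid Z)\,\|\,K^{(j)}(\cdot\mid Z)\big).$$
Choosing $K^{(j)}$ close to $K$ shows that the left side is $o(n)$. For densities bounded by $L$, squared $L^2$ distance is at most a constant times relative entropy. We may therefore replace $\hat f_i$ by $f_i$.

Let $i=\lfloor ap\rfloor$, where $a>0$ is such that $\Phi_a$ has a unique maximizer $Q$. Then $F^*(\cdot,0)$ has derivative $\Psi(Q)$ at $a$. Proposition 4 and monotonicity of $h_p$ give $h_p(i,0)\to\Psi(Q)$.

Now add the side observation of Lemma 5, and call the resulting predictor $f_i^\Gamma$. By Lemma 3(c), the value of $h_p$ has the same limit. The difference between the two values is $\mathbb E\,\mathrm{KL}(f_i^\Gamma\|f_i)$, so $\|f_i^\Gamma-f_i\|\to0$ in probability. Lemma 3 also gives
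$$\|f_i^\Gamma-K^Q(\cdot\mid m^\top\cdot)\|\to0,\qquad m^\top m\to Q .$$

By uniqueness of the maximizer, $Q_{K_p}(i/p)\to Q$. Replace $K,Q$ by $K_p,Q_{K_p}(i/p)$, and adjust $m$ through its polar decomposition. This changes the function by $o_P(1)$ in norm. Dominated convergence in $a$ proves (9).

A diagonal argument now gives deterministic sequences $\delta_n,\varepsilon_n\to0$ with the following property. If $i$ is uniform among the integers in $[(1-\delta_n)n,n)$, then
$$\sup_{K,B}P_{K,B}\big(D_i(K)>\varepsilon_n\big)\to0.\tag{10}$$

**Step 2: the estimator.** Draw $i$ as above. Call a triple $(K',Q',m')$ *feasible* if $K'\in\mathcal K$, $m'^\top m'=Q'\prec I$, and
$$\frac ip\,J_{K'}(Q')=(I-Q')^{-1}-I,\qquad \|\hat f_i-K'^{Q'}(\cdot\mid m'^\top\cdot)\|\le\varepsilon_n.\tag{11}$$
Among feasible triples, keep those for which $Q'$ has the smallest rank. Let $\hat\tau$ be the least value of $\tau(K'_{\operatorname{range}Q'})$ among them. If no triple is feasible, set $\hat\tau=0$.

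**Step 3: the predictor determines $K_V$.** Suppose that $\alpha J_K(Q)=(I-Q)^{-1}-I$ and $m^\top m=Q$. Let $V=\operatorname{range}Q$, $f(o\mid x)=K^Q(o\mid m^\top x)$ and $M=mm^\top$. Then
$$\alpha\iint\frac{\nabla_xf\,\nabla_xf^\top}{f}\,d\nu\,d\gamma=\alpha\,mJ_K(Q)m^\top=M^2(I-M)^{-1}.$$
The map $t\mapsto t^2/(1-t)$ is strictly increasing on $[0,1)$. So $f$ determines $M$, and in particular the rank of $Q$.

Write $m=UQ^{1/2}$, where $U$ is a partial isometry from $V$ onto the range of $M$. Put $\tilde K(o\mid x)=K_V(o\mid U^\top x)$. Then
$$f(o\mid x)=\mathbb E\,\tilde K\big(o\mid M^{1/2}x+(I-M)^{1/2}\xi\big).$$
The function $\tilde K$ depends only on the projection of $x$ onto the range of $M$. By injectivity of Gaussian convolution on that subspace, $f$ determines $\tilde K$. Hence it determines $K_V$ up to an orthogonal transformation.

**Step 4: consistency.** Fix $K$ for which $\alpha$ is regular, and let $d=\dim V$. Work on the event $D_i(K)\le\varepsilon_n$.

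By Lemma 6(a), a triple $(K,Q_K(i/p),m)$ is feasible. For large $n$, the matrix $Q_K(i/p)$ has range $V$. Its nonzero eigenvalues are bounded away from zero, by regularity and monotonicity. So any selected triple $(K',Q',m')$ has rank at most $d$.

Take any sequence of such pairs of triples, with $n\to\infty$. Rotate $\mathbb R^p$ so that the columns of $m$ and $m'$ lie in $\mathbb R^{2k}$, and pass to a convergent subsequence. Since $J$ is bounded, (11) keeps the eigenvalues of both matrices away from one. The two limiting triples satisfy the hypothesis of Step 3 and give the same function $f$.

By Step 3, the limit of $Q'$ has rank $d$. The rank therefore does not drop in the limit, and the ranges of $Q'$ converge. Consequently $K'_{\operatorname{range}Q'}$ converges to an orthogonal transform of $K_V$.

Thus $\hat\tau\to\tau(K_V)$ uniformly on the event $D_i(K)\le\varepsilon_n$. With (10), this proves part (i). Only continuity and invariance of $\tau$ were used. ∎

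## 9. Summary and next steps

In smooth Gaussian multi-index models with bounded densities and $p\asymp n$, and away from at most $k$ critical ratios:

- The data determine the learnable part $K_V$ of the model, and models with the same learnable part cannot be consistently distinguished.
- Confounding through learnable indices can be removed completely.
- Confounding through the other indices leaves the classical omitted-variable bias.

Several questions are not settled here.

- **Rates and computation.** The estimator involves a high-dimensional posterior and tuning sequences that are not explicit. Efficient algorithms may reach only a smaller subspace.
- **Critical ratios.** The theorem says nothing at a nonregular $\alpha$.
- **Wider models.** The proof uses Gaussian covariates with known covariance, fixed $k$, and densities bounded above and below. The last condition excludes Gaussian outcome noise and untrimmed logistic propensity scores.
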